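\documentclass[reqno,11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[a4paper,margin=3.00truecm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2}\par\nobreak\smallskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\X}{\mathfrak X}
\newcommand{\fe}{\mathfrak e}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\mathrm{Per}}
\newcommand{\sbv}{\mathrm{SBV}}
\newcommand{\bv}{\mathrm{BV}}
\newcommand{\loc}{\mathrm{loc}}
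\newcommand{\dist}{\mathrm{dist}}
\renewcommand{\Im}{\mathrm{Im}\,}

\title[Logarithmic spirals in optimal shapes]{Logarithmic spirals in planar optimal shapes for a nearly critical linear boundary integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study planar optimal shapes for the energy $\int_\Om(|\nabla u|^2-2fu+\lambda^2)+2\int_{\partial\Om}|u|$ in its $\sbv$ formulation, with $f\ge0$ Lipschitz and $\lambda<1$ close to the critical value $1$. Wherever a minimizer is close enough to a half-plane solution, we prove that the free boundary consists of finitely many regular arcs, on which the state function alternately vanishes and jumps. Consecutive arcs always meet in an asymptotically logarithmic spiral, and the blow-ups at their common endpoint are all the rotations of one explicit function. For each such $\lambda$ we construct a source for which every optimal shape has spiral points. In particular, minimizers can be singular, with non-unique blow-ups, already in the plane.
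\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $D\subset\R^2$ be a bounded open set, let $f\ge0$ be a Lipschitz function, and let $1/2\le\lambda<1$. This paper deals with the following question.

\medskip
\noindent\hspace{.08\linewidth}\begin{minipage}{.9\textwidth}
{\bf Problem.} Describe the boundary of the sets $\Om\subset D$ that minimize
$$\cJ(\Om):=\inf\left\{\int_\Om\big(|\nabla u|^2-2fu+\lambda^2\big)+2\int_{\partial\Om}|u|\,d\cH^1\ :\ u\in H^1(\Om)\right\}.$$
\end{minipage}
\medskip

\noindent After division of $u$ by $\lambda$, these are the model integrands $j=|\nabla u|^p-fu+1$ and $g=\beta|u|^q$ of Buttazzo and Maiale \cite{BM}, with $p=2$, $\beta=2/\lambda$ and the endpoint exponent $q=1$, which their assumptions exclude. This exponent is the one of optimal thermal insulation \cite{BBN1,BBN2}. Indeed $2|u|=\inf_{h>0}(u^2/h+h)$, so the boundary integral is the Robin energy of a thin insulating film plus its price, once the thickness $h$ has been optimized.

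Following \cite{BG,BM}, we extend $u$ by zero and work with
\begin{equation}\label{F}
\cF(u):=\int_{\{u>0\}}\big(|\nabla u|^2-2fu+\lambda^2\big)+2\int_{J_u}(u^++u^-)\,d\cH^1
\end{equation}
on $\X_D:=\{u\in\sbv(\R^2):u\ge0,\ u=0\text{ outside }D\}$. An {\em optimal shape} is the set $\{u>0\}$ for a minimizer $u$. No restriction is placed on its topology.

The theory for Robin conditions rests on a bound $u\ge c>0$ on the optimal shape. It was found by Bucur and Giacomini \cite{BG} and by Caffarelli and Kriventsov \cite{CK}, and it is also the basis of \cite{BM} and of the regularity theory for general boundary laws in \cite{BNNT}. For $p=q=2$, Kriventsov \cite{K} proved that flat pieces of the free boundary are made of $C^{1,\alpha}$ graphs. The analogous theorem for Dirichlet conditions is due to Alt and Caffarelli \cite{AC}. Buttazzo and Maiale ask, in Questions 1 and 2 of \cite{BM}, which singularities optimal shapes can have, and whether they are $C^{1,\alpha}$ when $q=p>1$. For $q=1$, Bucur, Buttazzo and Nitsch \cite[Section 4]{BBN1} observed that $\sbv$ minimizers exist and left their regularity open.

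We show that for $q=1$ flatness does not imply smoothness, and we find what it implies instead. In one dimension, descending continuously from the level $s$ to zero costs $2\lambda s$, and jumping costs $2s$. So $\lambda=1$ is critical, and for $\lambda<1$ the boundary may have a {\em bare} part, where $u=0$, as well as an {\em insulated} part, where $u>0$. Formally, $|\nabla u|=\lambda$ on the first and $|\nabla u|\ge1$ on the second. Where they meet, $\log|\nabla u|$ has a jump, and one expects its conjugate function, the direction of $\nabla u$, to diverge logarithmically.

Our main result (Theorem \ref{thm.1}) confirms this when $\lambda$ is close to $1$ and $u$ is close to a half-plane solution. There are then no fractures and finitely many junctions, and at each junction the shape is asymptotic to an explicit logarithmic spiral, whose pitch depends only on $\lambda$. Theorem \ref{thm.2} shows that for suitable sources junctions do occur.

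Rotating interfaces have been constructed in other settings: see Allen and Kriventsov \cite{AK} and Badger, Engelstein and Toro \cite{BET} for non-variational examples, and Ferreri and Velichkov \cite{FV} for singular minimizers of the Bernoulli problem with a discontinuous weight. White \cite{W} found harmonic maps with non-unique tangent maps. Here the energy is, apart from the source, invariant under translations and rotations, and the minimizer itself creates the discontinuity.

The proof has four steps.
\begin{enumerate}
\item In Section \ref{sec:flat} we show that flatness persists at all scales. We use an excess and a harmonic approximation in the manner of De Giorgi, as is done for free discontinuities in \cite{AFP,K}. The new difficulty is that an excess $\eps$ allows jumps of height $\eps^{1/3}$, much larger than the size $\eps^{1/2}$ of the linearized solution.
\item In Section \ref{sec:arcs} we show that the trace of $u$ nearly solves $2uu_{ss}+u_s^2=1-\lambda^2$ on the insulated part. This makes the junctions isolated.
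\item In Section \ref{sec:blow} we classify the blow-ups, by a contraction argument in conformal coordinates.
\item In Section \ref{sec:ex} we use two calibrations to force both kinds of boundary on one curve.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and main results}

We write points as $z=(x,y)=x+iy$ and set
$$\delta:=1-\lambda^2>0 .$$
For functions of bounded variation we refer to \cite{AFP}. On $J_u$ the traces are $u^+>u^-$, and the normal $\nu$ points towards $u^+$. Elsewhere $t^+=\max\{t,0\}$.

\subsection{Local minimizers and their excess}

For $u\ge0$ we put $\Om:=\{u>0\}$ and
$$S(u;A):=\int_{J_u\cap A}(u^++u^-)\,d\cH^1,\qquad \cG(u;A):=\int_{\Om\cap A}\big(|\nabla u|^2+\lambda^2\big)+2S(u;A).$$

\begin{definition}
A nonnegative $u\in\sbv_\loc(G)$ with locally finite energy is a {\bf local minimizer} in the open set $G$ if $\cG(u;K)-2\int_Kfu\le\cG(v;K)-2\int_Kfv$ for every compact $K\subset G$ and every nonnegative $v\in\sbv_\loc(G)$ equal to $u$ outside $K$.
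\end{definition}

The rescaled function $u_{z,r}:=u(z+r\,\cdot)/r$ is a local minimizer with source $rf(z+r\,\cdot)$. The {\em excess} in the unit direction $e$ is the nonnegative measure
\begin{equation}\label{excess}
E_e(u;A):=\int_{\Om\cap A}|\nabla u-e|^2+2\int_{J_u\cap A}\big[u^+(1-\nu\cdot e)+u^-(1+\nu\cdot e)\big]\,d\cH^1 .
\end{equation}
The term in brackets is at least $2u^-$. Expanding the square gives
\begin{equation}\label{lower}
E_e(u;A)=\cG(u;A)+\delta|\Om\cap A|-2e\cdot Du(A)\ge2\big(|Du|-e\cdot Du\big)(A).
\end{equation}
So the excess and the $L^1$ norm control $|Du|$ locally. Since $Du(K)=Dv(K)$ for $v$ and $K$ as above, a local minimizer satisfies
\begin{equation}\label{almost}
E_e(u;K)\le E_e(v;K)+\delta|K|+2\int_Kfu .
\end{equation}

Besides the Schauder estimates for the Neumann problem \cite{L}, we use three known regularity theorems.
\begin{enumerate}[label=(R\arabic*)]
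\item (Tamanini \cite{T}.) Suppose that $\per(\Om_n;B_r(z))\le\per(A;B_r(z))+Cr^{3/2}$ whenever $A\triangle\Om_n\Subset B_r(z)\subset G$ and $r\le r_0$, and that $\Om_n$ converges in $L^1(G)$ to a half-plane. Then on compact subsets of $G$, for large $n$, the set $\Om_n$ is bounded by a graph over the limit line. These graphs are bounded in $C^{1,1/4}$ and converge to the line.
\item (Reifenberg; see \cite[Theorem 1.1]{DT}.) Let $\Gamma$ be closed and $z\in\Gamma$. Suppose that in every ball $B_\rho(z')$ with $z'\in\Gamma\cap B_{10r}(z)$ and $\rho\le10r$, the Hausdorff distance between $\Gamma$ and some line is at most a small universal multiple of $\rho$. Then $\Gamma\cap B_r(z)=\Psi(P)\cap B_r(z)$ for a line $P$ and a homeomorphism $\Psi$ of the plane that moves points by at most $r/100$.
\item (De Silva \cite{DS}.) Let $u$ be a viscosity solution of $-\Delta u=f$ in $\{u>0\}$, $|\nabla u|=\lambda$ on $\partial\{u>0\}$. Then the free boundary is of class $C^1$ near every point at which it is sufficiently flat at a sufficiently small scale.
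\end{enumerate}

\subsection{The spiral}

For small $\delta$ there is exactly one pair $(\alpha,\omega)$, with $0<\alpha<\pi/2$ and $\delta/2\le\tan^2\alpha\le2\delta$, such that
\begin{equation}\label{system}
\tan^2\alpha-\delta=2\omega\tan\alpha,\qquad \omega=\frac1{\pi-\alpha}\log\frac1{\lambda\cos\alpha}.
\end{equation}
Indeed $\tan\alpha-\delta/\tan\alpha-2\omega(\alpha)$ is increasing and changes sign in this range. One has $\alpha=\sqrt\delta+O(\delta)$ and $\omega=\delta/\pi+O(\delta^{3/2})$. We define $U_\lambda$ by
\begin{equation}\label{spiral}
U_\lambda\Big(\frac{\zeta^{1+i\omega}}{\lambda\sqrt{1+\omega^2}}\Big):=\Im\zeta\qquad\text{for }0<\arg\zeta<\pi-\alpha,
\end{equation}
and $U_\lambda:=0$ elsewhere. The set $\{U_\lambda>0\}$ lies between two logarithmic spirals, one bare and one insulated. Dilating $U_\lambda$ by a factor $r$ is the same as rotating it by the angle $-\omega\log r$.

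\subsection{Main results}

\begin{theorem}\label{thm.1}
There is $\eps_0>0$ with the following property. Let $0<\delta\le\eps_0$, let $f\ge0$ be Lipschitz, and let $u$ be a local minimizer in $B_R$ such that, for some unit vector $e$,
\begin{equation}\label{hyp}
R\|f\|_{L^\infty(B_R)}+R^{-2}E_e(u;B_R)+R^{-3}\int_{B_R}\big|u-(z\cdot e)^+\big|\le\eps_0 .
\end{equation}
Then, after a change of $u$ on a null set, the following holds in $B_{R/2}$.
\begin{enumerate}[label=(\roman*)]
\item The set $\Om$ is open, $\partial\Om$ is locally a simple arc with $\Om$ on one side only, and $u|_\Om$ has a locally Lipschitz extension to $\overline\Om$.
\item There is a finite set $Z$ such that each component of $\partial\Om\setminus Z$ is either a $C^1$ arc on which $u=0$ (a bare arc) or a $C^2$ arc on which $u>0$ (an insulated arc).
\item Each $z_0\in Z$ is the common endpoint of a bare arc and an insulated arc. The limit points of $u_{z_0,r}$ in $L^1_\loc$ as $r\to0$ are all the rotations of $U_\lambda$, or all the rotations of its mirror image. Along both arcs, for a continuous branch of the argument,
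$$\lim_{z\to z_0}\frac{\arg(z-z_0)}{\log|z-z_0|}=\pm\omega .$$
\end{enumerate}
\end{theorem}

We call the points described in (iii) {\em spiral points}.

\begin{theorem}\label{thm.2}
Let $D=B_2$. For every $\lambda<1$ close enough to $1$ there is a Lipschitz function $f\ge0$ such that $\cF$ has minimizers in $\X_D$, and the outer boundary of every optimal shape is a Jordan curve in $D$ with a positive, even number of spiral points. Moreover, $U_\lambda$ is a local minimizer in the whole plane with $f=0$.
\end{theorem}

\begin{remark}
The same examples apply to the insulation problem of \cite{BBN1}, in which one minimizes $\int|\nabla v|^2+S(v;\R^2)^2/m-2\int fv$ among the $v\in\X_D$ with $|\{v>0\}|\le V$. Take a minimizer $u$ from Theorem \ref{thm.2}, and set $m:=S(u;\R^2)$ and $V:=|\Om|$. Since $S^2/m\ge2S-m$, this energy is at least $\cF(v)-\lambda^2V-m$, with equality for $v=u$. Hence, for these $f$, $m$ and $V$, all its minimizers also minimize $\cF$, and have spiral points.
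\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Existence and first properties of minimizers}

\begin{proposition}\label{exist}
Suppose that $\int_Af\le b\,\per(A)$ for some $b<1$ and all $A\subset D$. Then $\cF$ has a minimizer in $\X_D$, and every minimizer satisfies $\cH^1(J_u)\le\int_\Om f$. Any local minimizer in $G$ satisfies
\begin{equation}\label{flux}
\int_{J_u}\varphi\,d\cH^1\le\int_\Om(f\varphi-\nabla u\cdot\nabla\varphi)\qquad\text{for all }\varphi\in C_c^1(G),\ \varphi\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
The coarea formula gives $\int fu\le b|Du|(\R^2)\le b\int|\nabla u|+bS(u;\R^2)$. So along a minimizing sequence $\|\nabla u_n\|_{L^2}$ and $S(u_n;\R^2)$ are bounded, and we may assume that $u_n\to u\in\bv$ in $L^1$. For $t>0$ the functions $\min\{(u_n-t)^+,1/t\}$ have jump sets of bounded length, and Ambrosio's closure and semicontinuity theorems apply to them (see \cite[Theorems 4.7 and 5.22]{AFP} and \cite[Section 2.1]{BM}). We let $t\to0$, recalling that the Cantor part of $Du$ does not charge $\{u=0\}$. This shows that $u\in\X_D$ is a minimizer.

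To obtain \eqref{flux}, compare $u$ with $(u-t\varphi)^+$, divide by $2t$ and let $t\to0^+$. For a minimizer in $\X_D$ the choice $\varphi=1$ is allowed.
\end{proof}

The next lemma is a local form of the cutting argument of \cite{CK}. All competitors in its proof lie below $u$, so for minimizers in $\X_D$ it also holds in balls that meet $\partial D$.

\begin{lemma}\label{cut}
There are $c_0,C>0$ such that a local minimizer in $B_1$ with $f\le1$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item if $\int_{B_1}u\le c_0$, then $u=0$ in $B_{1/2}$;
\item if $\int_{B_1\cap\{0<u<1\}}(|\nabla u|^2+1)\le c_0$, then $u\notin(0,1/2)$ a.e.\ in $B_{1/2}$;
\item $\|u\|_{L^\infty(B_{1/2})}\le C(1+\|u\|_{\bv(B_1)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mu(\rho):=\int_{B_\rho}u$. Replacing $u$ by $0$ in $B_\rho$ gives $\cG(u;B_\rho)\le2\mu'+2\mu$ for a.e.\ $\rho$. The H\"older and Sobolev inequalities for $u\chi_{B_\rho}$ then give $\mu\le C(\mu'+\mu)^{3/2}$. For small $c_0$ this implies $\mu'\ge c\mu^{2/3}$, and therefore $\mu(1/2)=0$.

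(b) For $1/2\le t<1$ set
$$X(t):=\int_{B_t\cap\{0<u\le t\}}(|\nabla u|^2+1)+\int_{J_u\cap B_t}\big(u^+\chi_{\{u^+\le t\}}+u^-\chi_{\{u^-\le t\}}\big)\,d\cH^1 .$$
Replacing $u$ by $0$ in $B_t\cap\{u\le t\}$ gives, for a.e.\ $t$,
$$cX(t)\le t\,\cH^1\big(\partial^*\{u>t\}\cap B_t\setminus J_u\big)+\int_{\partial B_t\cap\{u\le t\}}u\,d\cH^1+\int_{B_t\cap\{u\le t\}}u .$$
We average over $t\in(s,s+h)$ and use the coarea formula to get
$$X(s)\le\frac Ch\int_{B_{s+h}\cap\{u\le s+h\}}u\,(|\nabla u|+1).$$
In particular $X(3/4)\le Cc_0$. Let $\theta$ be the piecewise affine function equal to $1$ on $[0,s+h]$ and to $0$ beyond $s+2h$. The Sobolev inequality for $\theta(|z|)\theta(u)u$ bounds the $L^2$ norm of $u$ on $B_{s+h}\cap\{u\le s+h\}$ by $CX(s+2h)/h$. Hence $X(s)\le Ch^{-2}X(s+2h)^{3/2}$, and De Giorgi's iteration yields $X(1/2)=0$.

(c) Choose $\rho\in(1/2,1)$ with $u\le k:=C\|u\|_{\bv}$ on $\partial B_\rho$. For $t\ge k$ let $w:=(u-t)^+\chi_{B_\rho}$ and $A:=\{w>0\}$. Comparison with $u-w$ gives $2|Dw|(\R^2)\le|A|+2\int w$. By the sharp Sobolev inequality,
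$$\int w\le\big(|A|/4\pi\big)^{1/2}|Dw|(\R^2)\le\tfrac12|Dw|(\R^2).$$
Thus $|Dw|(\R^2)\le|A|$, and $\mu(t):=\int w$ satisfies $\mu\le|A|^{3/2}=(-\mu')^{3/2}$. So $\mu$ vanishes for $t\ge k+C$.
\end{proof}

We now take $e=e_2$ and slice vertically. For a nonnegative $\phi\in\sbv(y_0,y_1)$ set
$$\fe(\phi):=\int_{\{\phi>0\}}(\phi'-1)^2\,dy+4\sum_{y\in J_\phi}\phi(y-).$$
The slicing formula and \eqref{excess} give $\int\fe(u(x,\cdot))\,dx\le E_{e_2}(u;Q)$ in every rectangle $Q$.

\begin{lemma}\label{slice}
Let $\fe:=\fe(\phi)<\infty$, and let $(a,y_1)$ be the largest interval, possibly empty, on which $\phi$ is continuous and positive. On this interval $|\phi(y)-\phi(y')-(y-y')|\le\sqrt{\fe|y-y'|}$. On $(y_0,a)$ we have $\phi\le4\fe$ and $|\{\phi>0\}|\le2\fe$.
\end{lemma}

\begin{proof}
The first claim is H\"older's inequality. Jumps cannot accumulate where $\phi$ is bounded away from zero, so either $\phi(a-)=0$ or $a$ is a jump point. Thus $\phi(a-)\le\fe/4$. The downward jumps add up to at most $\fe/4$, whence $\int_{y_0}^a\phi'\le\fe/2$. The measure $m$ of $\{\phi>0\}\cap(y_0,a)$ therefore satisfies $m-\sqrt{m\fe}\le\fe/2$, so $m\le2\fe$. Finally, $\phi\le\fe/2+m+\sqrt{m\fe}\le4\fe$ on $(y_0,a)$.
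\end{proof}

\begin{lemma}\label{oned}
Let $u_n\ge0$ be bounded in $L^1(B_1)$, with $E_{e_2}(u_n;B_1)\to0$. Then a subsequence converges in $L^1_\loc(B_1)$ to
$$P_{a,c}:=(y+c)\chi_{\{y>a\}}\qquad\text{for some }a\in[-1,1],\ c\ge-a .$$
\end{lemma}

\begin{proof}
By \eqref{lower}, $|Du_n|$ is locally bounded and $|D_xu_n|\to0$ locally. So the limit depends only on $y$. Along a subsequence, almost every vertical slice converges and has $\fe\to0$, and Lemma \ref{slice} identifies its limit.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.1}: flatness at all scales}\label{sec:flat}

\subsection{Decay of the excess}

Set $m(u;z,r):=r^{-3}\int_{B_r(z)}u$, and note that $m(y^+;0,r)=2/3$. In the next statement, case (I) concerns scales much smaller than the height of $u$, and case (II) concerns scales much larger than it.

\begin{proposition}\label{decay}
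There is $C>0$ with the following property. Let $0<\tau\le1/10$, and let $u_n$ be local minimizers in $B_1$, with data $\delta_n$ and $f_n$, such that
$$E_{e_2}(u_n;B_1)\le\eps_n,\qquad\delta_n+\int_{B_1}f_nu_n=o(\eps_n).$$
Then, along a subsequence and for suitable unit vectors $e'_n$:
\begin{enumerate}[label=(\Roman*)]
\item if $\eps_n\to\infty$ and $u_n$ takes values in $\{0\}\cup[H_n,\infty)$ with $\eps_n/H_n\to0$, then $E_{e'_n}(u_n;B_\tau)\le(C\tau^2+o(1))\eps_n$;
\item if $\eps_n\to0$, $f_n\le1$, and $\frac12\le m(u_n;0,r)\le1$ for $\eps_n^{2/5}\le r\le1$, then $E_{e'_n}(u_n;B_\tau)\le(C\tau^4+o(1))\eps_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We pass to subsequences freely. Intermediate constants may depend on the sequence.

We look for a rectangle $Q=(-\rho,\rho)\times(-\rho',\rho')$, constants $c_n$, and chords $L_n$ joining $(-\rho,a_n^-)$ to $(\rho,a_n^+)$, with $a_n^\pm\to a$. If $\Sigma_n$ is the part of $\partial Q$ above $L_n$, we require that
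\begin{equation}\label{good}
\phi_n:=\frac{u_n-y-c_n}{\sqrt{\eps_n}}\ \text{ is bounded in }H^1(\Sigma_n),\qquad\int_{\partial Q\setminus\Sigma_n}u_n\,d\cH^1=o(\eps_n).
\end{equation}
By Fatou's lemma, almost every $(\rho,\rho')$ admits a subsequence for which $\fe\le C\eps_n$ on the vertical sides and $\int|\partial_xu_n|^2\le C\eps_n$ on the horizontal sides. We always make such a choice, with traces on $\partial Q$ that agree with the slices, and we set $c_n:=u_n(\rho,\rho')-\rho'$.

\proofpart{1}{The rectangle in case (I).}
We have $2H_n(|D\chi_{\Om_n}|-D_y\chi_{\Om_n})(B_1)\le\eps_n$ and $4H_n\cH^1(J_{u_n}\cap\{u_n^->0\})\le\eps_n$. Hence $\Om_n\to\{y>a\}$ for some $a\in[-1,1]$, and the length of $J_{u_n}$ tends to zero locally away from $\{y=a\}$.

If $|a|\le1/4$, take $\rho,\rho'\in(1/2,2/3)$ such that $\chi_{\Om_n}$ converges on $\partial Q$ and the horizontal sides miss $J_{u_n}$. Lemma \ref{slice} provides the numbers $a_n^\pm$. Below them $u_n\le C\eps_n<H_n$, so $u_n=0$ there, and \eqref{good} holds.

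If $|a|>1/4$, take $\rho,\rho'\in(1/5,1/4)$ such that $\partial Q$ misses $J_{u_n}$. For $a>0$ we have $u_n=0$ on $\partial Q$, and \eqref{almost} with $v=0$ in $Q$ ends the proof. For $a<0$, \eqref{good} holds with $\Sigma_n=\partial Q$, and we let $L_n$ be the line $\{y=a\}$, which misses $Q$.

\proofpart{2}{The rectangle in case (II).}
Put $r_n:=\eps_n^{2/5}$. The functions $(u_n)_{0,r_n}$ have excess at most $\eps_n^{1/5}$ and mass at most $8$ in $B_2$, and mass at least $1/2$ in $B_1$. By Lemma \ref{oned}, $cr_n\le u_n\le Cr_n$ on a subset of $B_{r_n}$ of measure at least $cr_n^2$. This subset meets a vertical line $\{x=x_n\}$ on which $\fe\le C\eps_n/r_n=C\eps_n^{3/5}=o(r_n)$. Lemma \ref{slice} gives
\begin{equation}\label{centre}
|u_n(x_n,y)-y^+|\le C\big(\eps_n^{2/5}+\eps_n^{3/10}\sqrt{y^+}\big)\qquad\text{for }|y|<2/3 .
\end{equation}
Since $|D_xu_n|\to0$ locally, it follows that $u_n\to y^+$ in $L^1((-2/3,2/3)^2)$.

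By Lemma \ref{cut}(a), $u_n$ vanishes for large $n$ on each compact subset of the lower half of this square. So $\chi_{\Om_n}\to\chi_{\{y>0\}}$ and $\nabla u_n\to D(y^+)$, and the jump part $D^ju_n$ tends to zero as a distribution. As $2S\le E_{e_2}+2D_y^ju_n$, we find that $S(u_n;\cdot)\to0$ locally in the square.

Take $\rho,\rho'\in(1/2,2/3)$ such that $u_n\to y^+$ in $L^1(\partial Q)$ and the sum of $u_n^++u_n^-$ over the jumps on the top side tends to zero. On the top side $u_n\to\rho'$ uniformly, so there are no jumps there for large $n$. Lemma \ref{slice} now gives \eqref{good} with $a=0$, the last integral being $O(\eps_n^2)$.

\proofpart{3}{Harmonic approximation.}
Extend $\phi_n$ to $\partial Q$ by affine interpolation in arc length. Then $\phi_n\to\phi$ uniformly and in $H^{1/2}(\partial Q)$. Let $Q^+:=Q\cap\{y>a\}$, and let $V$ minimize $\int_{Q^+}|\nabla V|^2$ with $V=\phi$ on $\partial Q\cap\{y>a\}$. Extend $V$ to a bounded function in $H^1(Q)$ with trace $\phi$. Let $V_n$ be the sum of $V$ and the harmonic extension of $\phi_n-\phi$.

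We compare $u_n$ with the function $\tilde u_n$ equal in $Q$ to $(y+c_n+\sqrt{\eps_n}V_n)^+$ above $L_n$, and to $0$ below $L_n$. Let $\nu_n$ be the upward normal to $L_n$. Choose $e=\nu_n$ in case (I) and $e=e_2$ in case (II). In both cases $|e-e_2|=o(\sqrt{\eps_n})$, so \eqref{almost} and \eqref{good} give
\begin{equation}\label{upper}
E_e(u_n;Q)\le\eps_n\int_{Q^+}|\nabla V|^2+2\int_{L_n\cap Q}\tilde u_n^+(1-\nu_n\cdot e)\,d\cH^1+o(\eps_n).
\end{equation}

Let $v_n$ be the truncation of $(u_n-y-c_n)/\sqrt{\eps_n}$ at the levels $\pm M$, where $M>\sup_n\|\phi_n\|_\infty$. Fix $t>0$. In $Q\cap\{y>a+t\}$ the gradients $\nabla v_n$ are bounded in $L^2$ and the length of $J_{v_n}$ tends to zero. In case (I) this follows from Part 1. In case (II) it holds because $u_n>t/2$ wherever $\nabla v_n\ne0$, $u_n^+>t/2$ on $J_{v_n}$, and $S(u_n;Q)\to0$. Hence $v_n$ converges in $Q^+$ to some $v\in H^1(Q^+)$, with weak convergence of the gradients in each $\{y>a+t\}$. Since $|Dv_n|$ does not concentrate on $\partial Q$ there, the trace of $v$ on $\partial Q\cap\{y>a\}$ is $\phi$. Therefore
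\begin{equation}\label{vV}
\int_{Q^+}|\nabla V|^2\le\int_{Q^+}|\nabla v|^2\le1,
\end{equation}
and the first inequality is strict unless $v=V$.

In case (I) the integral over $L_n$ in \eqref{upper} vanishes. By semicontinuity $v=V$. Using semicontinuity again, on $Q\setminus\overline B_\tau$, we obtain
$$\limsup_n\eps_n^{-1}E_{\nu_n}(u_n;B_\tau)\le\int_{B_\tau\cap Q^+}|\nabla V|^2\le C\tau^2 .$$
The last inequality holds because $V|_{Q^+}$ is harmonic after even reflection across $\{y=a\}$. This proves (I).

\proofpart{4}{The height of the jumps in case (II).}
Let $\eps_n^{3/8}<t<2\eps_n^{1/5}$. Let $\rho'-Y_0(t)$ and $\rho'-Y_\pm(t)$ be the lengths of $\{u_n>t\}$ on the segments $\{x=x_n\}$ and $\{x=\pm\rho\}$ of $\overline Q$. By \eqref{centre} and Lemma \ref{slice},
$$Y_0(t)=t+O(\eps_n^{2/5}),\qquad Y_\pm(t)=\max\{t-c_n,a_n^\pm\}+O(\eps_n^{1/2}).$$
The set $\{u_n>t\}$ contains the top side of $Q$ and misses the bottom side. The line $\{x=x_n\}$ cuts $Q$ into two rectangles, of widths $l_\pm=\rho+o(1)$. By the divergence theorem, the measure $D\chi_{\{u_n>t\}}$ of each has vertical component $l_\pm$ and horizontal component of modulus $|Y_\pm-Y_0|$. So the perimeter there is at least $\sqrt{l_\pm^2+(Y_\pm-Y_0)^2}$. We apply \eqref{lower} on $\{u_n\le2\eps_n^{1/5}\}$ and on the jump set, and then the coarea formula:
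\begin{equation}\label{transport}
E_{e_2}(u_n;Q)\ge\int_{Q\cap\{u_n>2\eps_n^{1/5}\}}|\nabla u_n-e_2|^2+\frac{1-o(1)}\rho\sum_\pm\int_{\eps_n^{3/8}}^{2\eps_n^{1/5}}(Y_\pm-Y_0)^2\,dt .
\end{equation}

In particular, the square of $\max\{-c_n,a_n^\pm-t\}$ has integral $O(\eps_n)$ in $t$. On half of the interval $(\eps_n^{1/5},2\eps_n^{1/5})$ this function either has slope $-1$ or equals $-c_n$. The first alternative would make the integral at least $c\eps_n^{3/5}$. So $c_n=O(\eps_n^{2/5})$, and $Y_\pm-Y_0=(a_n^\pm-t)^++O(\eps_n^{2/5})$. It follows that $a_n^\pm\le C\eps_n^{1/3}$, while $a_n^\pm\ge-C\eps_n^{2/5}$ because $u_n\ge0$.

Let $b_\pm:=\lim\eps_n^{-1/3}a_n^\pm\ge0$. On $L_n$ we have $\tilde u_n^+\le y+C\eps_n^{2/5}$. We divide \eqref{transport} and \eqref{upper} by $\eps_n$ and pass to the limit:
$$\int_{Q^+}|\nabla v|^2+\frac{b_+^3+b_-^3}{3\rho}\le\int_{Q^+}|\nabla V|^2+\frac{(b_++b_-)(b_+-b_-)^2}{4\rho}.$$
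The last numerator is at most $b_+^3+b_-^3$. Since $1/4<1/3$, \eqref{vV} forces $b_\pm=0$ and $v=V$.

\proofpart{5}{Conclusion in case (II).}
Now $\eps_n^{-1}E_{e_2}(u_n;Q)\to\int_{Q^+}|\nabla V|^2$. So the jump part of the excess in $Q$ is $o(\eps_n)$, and
$$\eps_n^{-1/2}(\nabla u_n-e_2)\chi_{\Om_n}\to\nabla V\chi_{Q^+}\qquad\text{strongly in }L^2(Q).$$
Since $\partial_yV(0)=0$, there are unit vectors $e'_n=e_2+\sqrt{\eps_n}\,\nabla V(0)+O(\eps_n)$. Replacing $e_2$ by $e_n'$ changes the jump part by at most
$$C\sqrt{\eps_n}\int_{J_{u_n}\cap Q}u_n^+|\nu_x|\,d\cH^1+C\eps_nS(u_n;Q).$$
This is $o(\eps_n)$ by H\"older's inequality, because $\nu_x^2\le2(1-\nu_y)$ and $S(u_n;Q)\to0$. Hence
$$\lim_n\eps_n^{-1}E_{e'_n}(u_n;B_\tau)=\int_{B_\tau\cap Q^+}|\nabla V-\nabla V(0)|^2\le C\tau^4 .\qedhere$$
\end{proof}

\subsection{Regularity at positive height}

From now on $\gamma:=1/5$.

\begin{lemma}\label{height}
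Let $u_n$ be local minimizers in $B_1$, with $f_n\le1$, $E_{e_2}(u_n;B_1)\to0$ and $u_n\to P_{a,c}$ in $L^1_\loc$. Let $K\subset B_1$ be compact, and disjoint from $\{y=a\}$ if $a+c=0$. Then near $K$, for large $n$, the set $\Om_n$ is the open region above a graph which converges to $\{y=a\}$ in $C^{1,\gamma}$, and $u_n-y-c\to0$ in $C^{1,\gamma}(\overline\Om_n)$.
\end{lemma}

\begin{proof}
Near points with $y<a$ we apply Lemma \ref{cut}(a). Near any other point of $K$, this fact and the convergence in measure show that $|\{0<u_n<r\}|\to0$ for small $r$. By Lemma \ref{cut}(b) and (c), rescaled, there is a ball around the point in which $u_n$ takes values in $\{0\}\cup[h,C]$, with $h>0$ and $C$ independent of $n$.

Proposition \ref{decay}(I) and an argument by contradiction give constants $\tau,C_1,c_1>0$ with the following property in that ball. The quantity $\mathcal E(r):=\max\{\min_eE_e(u_n;B_r(z)),C_1r^2\}$ satisfies $\mathcal E(\tau r)\le\tau^{3/2}\mathcal E(r)$ whenever $\mathcal E(r)\le c_1hr$. The last condition holds at a fixed small radius for large $n$, and it is inherited by $\tau r$. Thus $\mathcal E(r)\le Cr^{3/2}$, uniformly in $z$ and $n$.

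It follows that $J_{u_n}\cap\{u_n^->0\}$ has density zero everywhere, so it has zero length. It also follows that
$$\per(\Om_n;B_r(z))\le|D\chi_{\Om_n}(B_r(z))|+Cr^{3/2},$$
which implies the hypothesis of (R1). So $u_n$ is an $H^1$ function on a $C^{1,1/4}$ domain. It solves $-\Delta u_n=f_n$ with inner normal derivative $1$. The Schauder estimates bound it in $C^{1,1/4}$, and convergence in $C^{1,\gamma}$ follows.
\end{proof}

\subsection{Iteration}

\begin{definition}
A local minimizer is {\bf $\sigma$-flat} in $G$ below the scale $r_0$ if $\delta\le\sigma$ and:
\begin{enumerate}[label=(F\arabic*)]
\item $\Om\cap G$ is open, $u$ is $C^1$ there with $\big||\nabla u|-1\big|\le\sigma$, and $u|_\Om$ extends continuously to $\overline\Om\cap G$;
\item for $z\in\partial\Om\cap G$ and $r\le r_0$, after a rotation, the positivity set of $u_{z,r}$ misses $B_1\cap\{y<-\sigma\}$ and contains $B_1\cap\{y>\sigma\}$, where $|\nabla u_{z,r}-e_2|\le\sigma$;
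\item if $z\in\partial\Om\cap G$ and $h:=u(z)>0$, then in $B_{1/\sigma}$, after a rotation, the positivity set of $u_{z,h}$ is the region above a graph of $C^{1,\gamma}$ norm at most $\sigma$, and there $\|u_{z,h}-1-y\|_{C^{1,\gamma}}\le\sigma$.
\end{enumerate}
\end{definition}

Values of $u$ on $\partial\Om$ always refer to the extension in (F1). A point of $\partial\Om$ is {\em insulated} if this value is positive. The insulated points form $J_u$.

\begin{proposition}\label{flat}
For every $\sigma>0$ there is $\eps_0>0$ such that, under the hypotheses of Theorem \ref{thm.1} with $R=1$ and $e=e_2$, the function $u$ is $\sigma$-flat in $B_{3/4}$ below the scale $1/10$. Moreover, in $B_{3/4}$ we have $\{y>\sigma\}\subset\Om\subset\{y>-\sigma\}$.
\end{proposition}

\begin{proof}
For $z\in B_{3/4}$ let $r(z)$ be the supremum of the radii $r\le1/10$ for which $m(u;z,r)\notin[1/2,1]$, with $r(z):=0$ if there are none. Set $X(z,r):=r^{-2}\min_eE_e(u;B_r(z))$ and $\eps:=\sqrt{\eps_0}$.

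By Proposition \ref{decay}(II) there is a universal $\tau$ such that, for small $\eps_0$ and $r\le1/10$,
$$X(z,r)\le\eps\ \text{ and }\ \eps^{2/5}r>r(z)\quad\Longrightarrow\quad X(z,\tau r)\le\eps .$$
We iterate from $r=1/10$. If the iteration stops at $r_*$, then $r(z)\ge\eps^{2/5}r_*$, and so $X(z,r)\le\eps(r_*/r)^2\le\eps^{1/5}$ for $r(z)\le r\le r_*$. In all cases
\begin{equation}\label{allscales}
X(z,r)\le C\eps^{1/5},\qquad m(u;z,r)\le C\qquad\text{for }r(z)\le r\le1/5,\ r>0.
\end{equation}

It now suffices to check the conclusions, along a subsequence, for minimizers $u_n$ with $\eps_0\to0$, arbitrary points $z_n\in B_{3/4}$ and arbitrary radii. By \eqref{allscales}, Lemmas \ref{oned} and \ref{height} apply after a rotation to any rescaling at $z_n$ with radius in $[r(z_n),1/5]$.

Suppose that $r(z_n)>0$, and rescale at the radius $2r(z_n)$. The limit $P_{a,c}$ has $m(P_{a,c};0,1/2)\notin(1/2,1)$, so it is not $y^+$. Hence Lemma \ref{height} describes $u_n$ in a neighbourhood of $z_n$. If instead $r(z_n)=0$, then $u_n\le Cr$ in $B_r(z_n)$ for all small $r$, by Lemma \ref{cut}(c). These two facts give (F1).

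If $z_n\in\partial\Om_n$, Lemma \ref{height} forces $a=0$ in every limit. This gives (F2) for the radii $r\ge r(z_n)$. If moreover $r(z_n)>0$, the limit at the radius $2r(z_n)$ is $P_{0,c}$ with $c>0$, and the $C^{1,\gamma}$ convergence gives (F2) for the smaller radii. In this case $u_n(z_n)$ is comparable to $r(z_n)$, which tends to zero because $u_n\to y^+$. Rescaling at a large multiple of $r(z_n)$ gives (F3). The last assertion is Lemma \ref{height} applied to $u_n$ itself.
\end{proof}

Let $\sigma$ be small. By (F2) and (R2), $\partial\Om$ is locally a simple arc, with $\Om$ on one side. Two nearby points of $\Om$ are joined in $\Om$ by a path of length comparable to their distance. Indeed, by (F2) we can move each point away from the boundary, doubling its distance at each step, until both lie in one of the caps in (F2). Hence $u$ is locally Lipschitz on $\overline\Om$, with a universal constant. This proves Theorem \ref{thm.1}(i).

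%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.1}: the junctions are spirals}

In this section $u$ is a $\sigma$-flat local minimizer, and $z_0\in\partial\Om$ is a point with $u(z_0)=0$.

\subsection{The junctions are isolated}\label{sec:arcs}

\begin{lemma}\label{limit}
Let $\partial\Om\ni z_n\to z_0$ and $r_n\to0$, with $u(z_n)/r_n$ bounded. Then a subsequence of $u_n:=u_{z_n,r_n}$ converges in $L^1_\loc$ to a local minimizer $U$ in $\R^2$ with $f=0$, which is $\sigma$-flat at all scales. The boundaries converge locally in the Hausdorff sense, and the convergence is $C^1$ in $\{U>0\}$ and up to its insulated points. The set $\{U>0\}$ is one side of a simple curve that tends to infinity at both ends.
\end{lemma}

\begin{proof}
Everything except minimality follows from (F1)--(F3), the Lipschitz bound and (R2). By \eqref{flux}, the lengths of $J_{u_n}$ and $J_U$ are locally bounded. Let $v\ge0$ equal $U$ outside a compact subset of $B_\rho$, and let $\theta$ be a cut-off function between $B_\rho$ and $B_{\rho'}$. In the closed annulus $A$ between the two circles, the competitor $\theta v+(1-\theta)u_n$ has energy at most
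$$C|A|+C\cH^1\big((J_U\cup J_{u_n})\cap A\big)+o(1).$$
Choose $\rho$ so that $\partial B_\rho$ is not charged by the weak limit of these length measures. Letting $n\to\infty$ and then $\rho'\to\rho$, we obtain $\cG(U;B_\rho)\le\cG(v;B_\rho)$.
\end{proof}

\begin{lemma}\label{maxp}
Let $\mu$ be the upper or the lower limit of $|\nabla u|$ at $z_0$ within $\Om$. Then either $\mu=\lambda$, or $\mu$ is the limit of $|\nabla u|$ along a sequence of insulated points tending to $z_0$.
\end{lemma}

\begin{proof}
Let $p_n\to z_0$ realize $\mu$, let $z_n$ be a nearest boundary point, and put $r_n:=|p_n-z_n|$. If $u(z_n)/r_n\to\infty$, then $|\nabla u(z_n)|\to\mu$ by (F3). Otherwise Lemma \ref{limit} gives a limit $U$. The holomorphic function $U_y+iU_x$ has no zeros, and its modulus has an interior extremum equal to $\mu$. So $\nabla U$ is a constant $\xi$ with $|\xi|=\mu$. If $U$ has an insulated point, the second alternative holds. If not, $U=(\xi\cdot z)^+$, and minimality gives $|\xi|=\lambda$ by the first variation formula of \cite{AC}.
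\end{proof}

If $z_0$ is not a limit of insulated points, then $|\nabla u|\to\lambda$ at $z_0$, and every blow-up at $z_0$ has the form $\lambda(z\cdot e)^+$. The same holds at nearby boundary points. So $u$ is a viscosity solution near $z_0$, and $\partial\Om$ is of class $C^1$ there by (R3).

On the insulated part let $s$ be arc length, $T$ the unit tangent, $N$ the inner normal, and $T_s=\kappa N$. We have $\partial_Nu=1$, so $|\nabla u|^2=1+u_s^2$. An inner variation along a field $Y$ gives
$$\int_{\partial\Om}\Big[2\nabla u\cdot Y-(|\nabla u|^2+\lambda^2-2fu)\,Y\cdot N+2u\,T\cdot Y_s\Big]ds=0 .$$
Thus $uT\in C^{1,\gamma}$. The curve is therefore of class $C^{2,\gamma}$, and so is $u$, by the Schauder estimates. We obtain
\begin{equation}\label{wall}
2u\kappa=\delta-u_s^2+2fu,\qquad u_{ss}=\kappa+D^2u(T,T).
\end{equation}

Let $Z$ be the set of the boundary points where $u=0$ that are limits of insulated points.

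\begin{proposition}\label{ode}
For every $\eta\in(0,1/2)$ the following holds if $\sigma$ is small enough. Let $z_0\in Z$. Near $z_0$, each of the two half-arcs of $\partial\Om$ issuing from $z_0$ is either bare or insulated. On an insulated half-arc, with $s$ increasing away from $z_0$,
\begin{equation}\label{slope}
u_s>0,\qquad|u_s^2-\delta|\le\eta\delta,\qquad|uu_{ss}|\le\eta\delta .
\end{equation}
\end{proposition}

\begin{proof}
Set $\Theta:=\delta+\limsup_{\Om\ni z\to z_0}\big||\nabla u|^2-1\big|$.

\proofpart{1}{The Hessian is negligible.}
We claim that $u|D^2u|\le\eta\Theta/8$ at the insulated points close to $z_0$. Otherwise there are counterexamples with $\sigma\to0$, and hence $\Theta\to0$. In each of them we rescale as in (F3) at a bad point, and we omit the index of the sequence. Taking the bad point close enough to $z_0$, we have in $B_{1/\sigma}$
$$u(0)=1,\quad N(0)=e_2,\quad\big||\nabla u|^2-1\big|\le2\Theta,\quad\|f\|_{C^{0,1}}=o(\Theta),\quad|D^2u(0)|>\eta\Theta/8 .$$

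The following estimates hold on bounded sets. We have $|u_s|\le\sqrt{2\Theta}$, and $\|u_s\|_{C^\gamma}\to0$ by (F3). So \eqref{wall} gives $\|\kappa\|_{C^\gamma}=o(\sqrt\Theta)$. Write $N=(-\sin\vartheta,\cos\vartheta)$ and $\xi:=\nabla u(0)=(\xi_1,1)$, where $|\xi_1|\le\sqrt{2\Theta}$. Then
$$1-\xi\cdot N=1-\cos\vartheta+\xi_1\sin\vartheta=o(\Theta)\qquad\text{in }C^{1,\gamma}.$$
The function $\log(u_y+iu_x)$ has real part $O(\Theta)$, and its $\bar\partial$ derivative is $o(\Theta)$ in $C^\gamma$. Interior estimates give $|D^2u|\le C\Theta/\dist(\cdot,\partial\Om)+o(\Theta)$, with $C$ universal.

Let $M:=\Theta+|\nabla u(0,1)-\xi|$ and $v:=(u-1-\xi\cdot z)/M$. Integrating the last estimate, we get
$$|\nabla v|\le C\big(1+|\log\dist(z,\partial\Om)|+\log(1+|z|)\big).$$
So $v$ is locally bounded. Its Laplacian tends to zero in $C^\gamma$, and its normal derivative tends to zero in $C^{1,\gamma}$. By the Schauder estimates, $v$ converges in $C^2$ up to the boundary to a harmonic function in the half-plane, with zero normal derivative and subquadratic growth. The limit is affine, and it vanishes because $v(0)=0$ and $\nabla v(0)=0$. Hence $M=\Theta+o(M)$ and $D^2u(0)=o(M)=o(\Theta)$, a contradiction.

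\proofpart{2}{The equation for the trace.}
By \eqref{wall} and Part 1, at the insulated points near $z_0$ we have
\begin{equation}\label{approx}
|2uu_{ss}+u_s^2-\delta|\le\eta\Theta/3 .
\end{equation}
We use the identity $\big(u(u_s^2-k)\big)_s=u_s(2uu_{ss}+u_s^2-k)$, valid for every constant $k$.

Take $k=\delta+\eta\Theta/3$, and suppose that $u_s^2>k$ at a point very close to $z_0$. Follow the boundary from that point in the direction in which $u$ decreases. The positive quantity $u(u_s^2-k)$ does not decrease in that direction, so $u$ reaches zero within the length $u/\sqrt k$. This is impossible, because $u_s$ is bounded. Thus $u_s^2\le\delta+\eta\Theta/3$ near $z_0$.

Lemma \ref{maxp} now gives $\Theta\le2\delta+\eta\Theta/3$, so $\Theta\le3\delta$. The right-hand side of \eqref{approx} is then at most $\eta\delta$, and $u|_{\partial\Om}$ has no positive local maximum near $z_0$. Hence $u$ is nondecreasing along each half-arc, and it either vanishes near $z_0$ or is positive. In the second case $u(u_s^2-(1-\eta)\delta)$ is nondecreasing and tends to zero at $z_0$, so it is nonnegative. This proves \eqref{slope}.
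\end{proof}

So the relatively closed set $Z$ is discrete, which proves Theorem \ref{thm.1}(ii).

\subsection{Classification of the blow-ups}\label{sec:blow}

\begin{proof}[Proof of Theorem \ref{thm.1}(iii)]
Let $z_0\in Z$, let $U$ be a limit of $u_{z_0,r_n}$, and write $\Om_\infty:=\{U>0\}$. On an insulated half-arc $u\ge\sqrt{\delta/2}\,|z-z_0|$. Hence the two halves of $\partial\Om_\infty\setminus\{0\}$ have the same types as the two half-arcs at $z_0$, and \eqref{slope} holds on the whole of each insulated half. We measure $s$ from the origin.

The constants below are independent of $\eta$, $\sigma$ and $\delta$. We first fix $\eta$ small, and then $\sigma\le\eta$ so small that Proposition \ref{ode} applies.

\proofpart{1}{One half is bare.}
Suppose that both halves are insulated. The maximum principle for the bounded harmonic function $\log|\nabla U|$ gives $|\nabla U|^2=1+\delta+O(\eta\delta)$ in $\Om_\infty$.

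Let $F$ be holomorphic with $\Im F=U$ and $F(0)=0$. Since $\partial_NU=1$, it maps $\partial\Om_\infty$ onto the graph of the trace $w(s)$, where $s$ is signed arc length. We have $w(0)=0$ and $|w'|=\sqrt\delta\,(1+O(\eta))$. By (F2), after a rotation, $|F(z)-z|\le C\sigma$ in $\overline\Om_\infty\cap B_4$. By the argument principle, $F|_{\Om_\infty\cap B_3}$ covers once the part of $B_2$ above the graph, and it misses the part below.

Let $\tilde w$ be affine on $[-1,0]$ and on $[0,1]$, with $\tilde w(\pm1)=w(\pm1)$ and $\tilde w(0)=\frac34\sqrt\delta$. Replace $U$ by zero on the preimage of the region between $w$ and $\tilde w$. The map $F$ multiplies lengths by $|\nabla U|$. So, up to an error $O(\eta\delta^{3/2})$, the energy decreases by
$$\int_{-1}^1\Big[(2-2\delta)(\tilde w-w)+2w-\tilde w\big(2-\delta+\tilde w'^2\big)\Big]ds=\int_{-1}^1\big(2\delta w-\delta\tilde w-\tilde w\tilde w'^2\big)\,ds .$$
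This equals $2\delta^{3/2}\big(1-\frac78\cdot\frac{17}{16}+O(\eta)\big)>0$, which contradicts Lemma \ref{limit}.

\proofpart{2}{Conformal coordinates.}
Let $\Phi$ map the strip $\{t+i\theta:0<\theta<\pi\}$ conformally onto $\Om_\infty$, sending $t=-\infty$ to $0$ and $t=+\infty$ to infinity. After a reflection, which depends only on $z_0$, the line $\theta=0$ goes to the bare half and the line $\theta=\pi$ to the insulated half.

On the insulated half, $|\Phi'|$, $|\Phi|$ and $s$ are comparable. Indeed $s\le C|z|$, by (R2) and \eqref{flux}. By \eqref{wall} and \eqref{slope}, $|\kappa|\le1/s$. So in $B_{|z|/4}(z)$ the boundary is a graph with scale-invariant $C^{1,1}$ bounds. The harmonic function $\pi-\Im\Phi^{-1}$ vanishes on this graph, lies between $0$ and $\pi$, and equals $\pi$ on the bare half. By (F2), a barrier at the bare half and Harnack's inequality, it is at least $c>0$ at the point $z+|z|N/8$. Hopf's lemma and the boundary gradient estimate show that its gradient at $z$ is comparable to $1/|z|$, as claimed.

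Let now $F$ be holomorphic in the strip with $\Im F=U\circ\Phi$, and put $w(t):=\Im F(t+i\pi)$. The positive harmonic function $\Im F$ tends to zero as $t\to-\infty$. So it is the Poisson integral of the increasing function $w$, plus a nonnegative multiple of $e^t\sin\theta$. Hence $\Im F'>0$. Define $\alpha(t)\in(0,\pi/2)$ by $\tan\alpha=U_s$. The two functions
$$\arg F'\qquad\text{and}\qquad\log\frac{|F'|}{\lambda|\Phi'|}=\log\frac{|\nabla U|\circ\Phi}\lambda$$
are bounded and harmonic. They vanish on $\theta=0$, the second one by Lemma \ref{maxp}. On $\theta=\pi$ they equal $\pi-\alpha$ and $L:=-\log(\lambda\cos\alpha)$ respectively.

For a function $g$ on the line, let $\cA g$ be the derivative $\partial_\theta$, on $\theta=\pi$, of the bounded harmonic function with boundary values $0$ and $g$. On $\theta=\pi$ the Cauchy--Riemann equations give
$$\partial_t\log|F'|=1-\cA\alpha,\qquad\kappa|\Phi'|=\partial_\theta\log|\Phi'|=\alpha'-\cA L .$$
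Set $h:=w/|F'|$, which is comparable to $\sqrt\delta$. From $w'=|F'|\sin\alpha$ and \eqref{wall} we obtain
\begin{equation}\label{strip}
(\log h)'=\frac{\sin\alpha}h-1+\cA\alpha,\qquad\alpha'=\cA L+\frac{(\delta-\tan^2\alpha)\cos\alpha}{2h}.
\end{equation}
By \eqref{slope}, $|\tan^2\alpha-\delta|\le\eta\delta$ and $|\alpha'|\le C\sqrt\delta$.

\proofpart{3}{The angle $\alpha$ is constant.}
Let $\|g\|_0:=\sup_t\|g\|_{L^2(t,t+1)}$ and $\|g\|_1:=\|g\|_\infty+\|g'\|_0$. The operator $\cA$ has symbol $k\coth(\pi k)$, and its kernel decays exponentially. So $\|\cA g\|_0\le C\|g\|_1$. We also use the following consequence of the variation of constants formula: if $b(t)$ lies between two positive constants, a bounded solution of $g'+bg=r$ on $\R$ satisfies $\|g\|_1\le C\|r\|_0$.

Fix $t_0$, and write $\hat g:=g(\cdot+t_0)-g$. Since $L'=\alpha'\tan\alpha$, we have $\|\hat L\|_1\le C\sqrt\delta\,\|\hat\alpha\|_1$. We put $p:=\log h$ and take differences in \eqref{strip}:
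$$\hat p'+b_1\hat p=\cA\hat\alpha+O(\delta^{-1/2})\,\hat\alpha,\qquad\hat\alpha'+b_2\hat\alpha=\cA\hat L+O(\eta\sqrt\delta)\,\hat p .$$
Here $b_1$ and $b_2$ lie between positive universal constants, because $\alpha$ and $h$ are both comparable to $\sqrt\delta$. Thus $\|\hat p\|_\infty\le C\delta^{-1/2}\|\hat\alpha\|_1$, and
$$\|\hat\alpha\|_1\le C(\sqrt\delta+\eta)\|\hat\alpha\|_1 .$$
Therefore $\hat\alpha=0$ and $\hat p=0$. As $t_0$ is arbitrary, $\alpha$ and $h$ are constant.

\proofpart{4}{Conclusion.}
Since $\cA1=1/\pi$, the system \eqref{strip} reduces to \eqref{system}, with $\omega=L/(\pi-\alpha)$. The two harmonic functions of Part 2 are linear in $\theta$. So, after a translation in $t$ and the addition of a real constant, $F=\exp\big((1-\alpha/\pi)(t+i\theta)\big)$. Also $|d\Phi/dF|=\lambda^{-1}e^{-\omega\arg F}=\lambda^{-1}|F^{i\omega}|$. Integrating, we find that $U$ is a rotation of the function \eqref{spiral}.

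The set of blow-ups at $z_0$ is invariant under dilations and $\omega\ne0$, so every rotation occurs. Finally, let $z,z'$ lie on the same half-arc, with $|z'-z_0|/|z-z_0|\in[1/2,1]$. The convergence of the boundaries shows that, as $z\to z_0$,
$$\arg(z'-z_0)-\arg(z-z_0)=\pm\omega\log\frac{|z'-z_0|}{|z-z_0|}+o(1).$$
Summing over dyadic scales gives the limit in the statement.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm.2}: spiral points occur}\label{sec:ex}

In this section $\delta\to0$. We write $d:=1-|z|$, we denote by $\vartheta\in(-\pi,\pi]$ the polar angle, and we write $\cF_f$ to show the source in \eqref{F}.

\proofpart{1}{The source.}
Let $w_0:=\lambda d+\delta d^2/8$. In $D=B_2$ we have
$$1-2\delta\le|\nabla w_0|=\lambda+\frac{\delta d}4\le1-\frac\delta4,\qquad\frac14\le f_0:=-\Delta w_0\le\frac1{|z|}.$$
Fix $\theta\in C_c^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$. Fix a nondecreasing $g\in C^{2,1}(\R)$ with $g(t)=(t^+)^3$ for $t\le1$ and $g$ constant for $t\ge2$. Fix $k\in(0,1)$ with $k\|g''\|_\infty\le1/8$. We set
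$$\ell:=\delta^{2/5},\qquad\psi:=k\ell^4\,\theta(k\vartheta/\ell)\,\theta(4d)\,g(d/\ell^2),\qquad w_1:=w_0+\psi,\qquad f_1:=-\Delta w_1 .$$
Note that $\ell^3\ll\delta\ll\ell^2$. A direct computation gives
$$|\Delta\psi|\le\tfrac14,\qquad\|\Delta\psi\|_{L^1}\le C\ell^3,\qquad\|\nabla\psi\|_{L^1}\le C\ell^4 .$$
In particular $f_1\ge0$. We have $\partial_d\psi\ge0$ for $d\le1/4$, and $|\nabla\psi|\le C\ell^3$ outside the layer $\Lambda:=\{0\le d\le2\ell^2\}$. Hence
\begin{equation}\label{calib}
|\nabla w_1|\ge\lambda\ \text{ in }B_1,\qquad|\nabla w_1|\le\lambda\ \text{ in }D\setminus B_1,\qquad|\nabla w_1|\le1\ \text{ in }\overline D\setminus\Lambda .
\end{equation}

For $v\in\X_D$ and $j=0,1$ we have $\int f_jv=\int\nabla w_j\cdot Dv$. The origin gives no contribution, because $v\in L^2$. Using the notation \eqref{excess} with a variable vector, we get
\begin{equation}\label{identity}
\cF_{f_j}(v)=E_{\nabla w_j}(v;\overline D)+\int_{\{v>0\}}\big(\lambda^2-|\nabla w_j|^2\big).
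\end{equation}

\proofpart{2}{Some insulation is profitable.}
Let $I:=\int_{B_1}(\lambda^2-|\nabla w_1|^2)$. By \eqref{calib} and \eqref{identity},
\begin{equation}\label{nojump}
\cF_{f_1}(v)\ge I\qquad\text{whenever }\cH^1(J_v\cap\Lambda)=0 .
\end{equation}
Let $W(t):=(1-|t|)^+$. Let $v_*$ be obtained from the positive part of $w_1$ by setting it to zero on the cap $\{0<d<\ell^2W(k\vartheta/\ell)\}$. On the cap $w_1$ is radial, with $\partial_dw_1=1+3kd^2/\ell^2+O(\delta)$. The cut has slope $k\ell(1+o(1))$ with respect to the circles. So \eqref{identity} gives
$$\cF_{f_1}(v_*)-I=\frac{\ell^5}k\int_{-1}^1\big[2kW^3+W(k^2-6kW^2)\big]\,dt+o(\ell^5)=(k-2+o(1))\,\ell^5<0 .$$
We now define $f:=\min\{f_1,M\}$, with $M$ so large that $\cF_f(v_*)<I$. This function is Lipschitz on $\overline D$.

\proofpart{3}{Minimizers exist and are flat.}
For $A\subset D$ of finite perimeter let $P(A):=\per(A)-\int_Af_0$. By the divergence theorem, $P(A)\ge\frac\delta4\per(A)$. We claim that
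\begin{equation}\label{cheeger}
\int_A|\Delta\psi|\le C\delta^{1/5}P(A).
\end{equation}
By the decomposition theorem of \cite{ACMM} we may assume that $A$ is indecomposable, so that its diameter is at most $\per(A)/2$. If $\per(A)\ge1/4$, the claim follows from $\|\Delta\psi\|_{L^1}\le C\delta^{6/5}$. If $\per(A)<1/4$ and the left-hand side is not zero, then $|z|\ge3/8$ on $A$. The isoperimetric inequality then gives $P(A)\ge\per(A)/2$ and
$$\int_A|\Delta\psi|\le\|\Delta\psi\|_{L^2}|A|^{1/2}\le C\delta^{3/5}\per(A).$$
This proves \eqref{cheeger}. It follows that
\begin{equation}\label{sub}
\int_Af\le(1-\delta/8)\per(A)\qquad\text{for all }A\subset D,
\end{equation}
so $\cF_f$ has minimizers by Proposition \ref{exist}.

Let $u$ be any minimizer. Then $\cF_{f_1}(u)\le\cF_f(u)<I$. By \eqref{cheeger} and the coarea formula,
$$\int|\Delta\psi|\,u\le C\delta^{1/5}\Big(|Du|(\R^2)-\int\nabla w_0\cdot Du\Big)\le C\delta^{1/5}\big(E_{\nabla w_0}(u;\overline D)+\delta\big).$$
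Moreover $I=\int_{B_1}(\lambda^2-|\nabla w_0|^2)+o(\delta)$. So \eqref{identity} with $j=0$ gives
$$E_{\nabla w_0}(u;\overline D)+\delta\int_{\Om\triangle B_1}|d|=o(\delta).$$
Since $E_{\nabla w_0}\ge\frac\delta2S$, we find that $S(u;\R^2)\to0$, $|\Om\triangle B_1|\to0$ and $\nabla u\to\nabla(d^+)$ in $L^2$. In particular $u\to d^+$ in $L^1$.

Consider the balls $B_R(z)$ with $|z|=1$ and $R<1/2$, and take $e=-z$. As $\delta\to0$, the left-hand side of \eqref{hyp} for these balls is at most $CR+o(1)$, uniformly in $z$. We fix $R$ small and then take $\delta$ small, so that Theorem \ref{thm.1} and Proposition \ref{flat} apply in all of them.

\proofpart{4}{Conclusion.}
Let $\Gamma:=\partial\Om\cap\{|d|<R/4\}$. By Proposition \ref{flat}, $\Gamma$ lies in $\{|d|\le\sigma R+R^2\}$ and meets every ray from the origin. By (R2) it is a compact connected one-dimensional manifold, that is, a Jordan curve. Let $A$ be its interior. Then $u=0$ outside $A$, by Proposition \ref{flat} near $\Gamma$ and by Lemma \ref{cut}(a) further away.

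By \eqref{nojump}, $u$ has jumps in $\Lambda$, so $\Gamma$ has insulated points. If all its points were insulated, Proposition \ref{exist} and \eqref{sub} would give
$$0<\per(A)\le\cH^1(J_u)\le\int_Af\le(1-\delta/8)\per(A)<\infty,$$
which is absurd. Since $\Gamma$ is connected, it meets $Z$. By Theorem \ref{thm.1}, the points of $\Gamma\cap Z$ are finitely many spiral points. Their number is even, because bare and insulated arcs alternate. Finally, $U_\lambda$ is a blow-up at such a point, up to a reflection, so it is a local minimizer in $\R^2$ by Lemma \ref{limit}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further comments and open problems}

Our results concern $p=2$ and $q=1$. They do not decide Question 2 of \cite{BM} for $q=p>1$. We list three problems that they leave open.

\medskip
{\bf Question 1. }We used the closeness of $\lambda$ to $1$ both to propagate flatness and to classify the blow-ups. For which $\lambda$ does \eqref{spiral} define a minimizer? The two spirals are disjoint only while $(1+\omega^2)(\pi-\alpha)<2\pi$, which suggests that spiralling fractures appear for small $\lambda$.

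\medskip
{\bf Question 2. }Without \eqref{hyp}, a bare arc might end on the back of a fracture. Is this the only other kind of junction? What happens for $0<q<1$?

\medskip
{\bf Question 3. }In higher dimension, is the interface between the bare and the insulated parts a manifold of codimension two, around which the boundary winds like $U_\lambda$? Both our choice of rectangles and our use of conformal maps are specific to the plane.

\end{document}
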